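# Streaming Determinant Maximization on the Integer Lattice: Tight Pass Bounds under Polynomial Memory

Claude

*Autonomous unpublished manuscript*

**Abstract:** Choosing $k$ experiments in $\mathbb R^d$, with bounded repetitions, to maximize the log-determinant of the information matrix is a basic monotone DR-submodular problem on the integer lattice. We measure a solution by its *ratio*, the $m$-th root of the factor lost in the determinant, where $m=\min\{k,d\}$. We give a deterministic $r$-pass algorithm with ratio $O(\log^{(r-1)}m)$, where $\log^{(j)}$ is the $j$-fold logarithm. The number of vectors it stores is nearly linear in $k$ and logarithmic in the largest norm.

We prove matching lower bounds for randomized algorithms with polynomial memory, when $k$ and $d$ are polynomially related and the entries are integers of polynomial length. In this setting, the optimal ratio is $\Theta(m)$ for one pass and $\Theta(\log m)$ for two, and a sufficiently large constant ratio takes $\log^*m\pm O(1)$ passes. If in addition $k\ge4d/\epsilon$ and $1/\log_2d\le\epsilon\le1$, ratio $1+\epsilon$ takes $\Theta(\log^*d+1/\epsilon)$ passes.

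**Keywords:** DR-submodular function; integer lattice; D-optimal design; streaming algorithm; pass complexity

**MSC:** 68W27; 68Q17; 62K05; 90C27

## 1. Introduction

Many selection problems ask how often each element of a ground set $E$ should be used. Their objectives are functions $f:\mathbb Z_+^E\to\mathbb R$. Such a function is *monotone DR-submodular* if, for all $\mathbf x\le\mathbf y$ and every unit vector $\chi_e$,

$$f(\mathbf x+\chi_e)-f(\mathbf x)\ \ge\ f(\mathbf y+\chi_e)-f(\mathbf y)\ \ge\ 0. \tag{1}$$

Nguyen, Pham, Le and Snášel [1] maximize these functions in a stream under a cardinality constraint. They obtain a fraction $1/2-\epsilon$ of the optimum in one pass. They also obtain $1-1/\mathrm e-\epsilon$ in two stages: one pass finds a constant-factor "stepping stone", and $O(1/\epsilon)$ threshold passes follow. For general objectives and small memory, both guarantees have matching lower bounds [2,3].

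Experiment design and sensor placement are among the applications that motivate [1]. There, each element is a vector $v_e\in\mathbb R^d$, and the standard objective is

$$f(\mathbf x)=\ln\det\Big(I+\sum_{e\in E}\mathbf x(e)\,v_ev_e^{\top}\Big). \tag{2}$$

This function satisfies (1), but a fraction of its optimum is a weak guarantee. Half of the optimum is only the square root of the best determinant. Designs are instead compared by their *D-efficiency*, the fraction of the best determinant attained per dimension. With budget $k$ and $m=\min\{k,d\}$, we say that $\mathbf x$ has *ratio* $R$ if

$$f(\mathbf x)\ge \mathrm{OPT}-m\ln R. \tag{3}$$

We ask how many passes a good design needs in this sense. Under polynomial memory, no fixed number of passes yields a constant-ratio stepping stone. In the worst case, each pass can only replace the ratio by its logarithm.

**Our contribution.**

- We give a deterministic algorithm, StrDet, with ratio $O(\log^{(r-1)}m)$ after $r$ passes, for all budgets and capacities. After $\log^*m+O(1/\epsilon)$ passes, its ratio is $\mathrm e+\epsilon$ if $k\le d$, and $1+\epsilon$ if $k\ge4d/\epsilon$ (Theorem 2).
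- We prove that one pass with $m^{O(1)}$ bits forces ratio $\Omega(m)$. For $r\ge2$ passes, even $2^{m^{1/4}}$ bits force ratio $\Omega(\log^{(r-1)}m)$ (Theorems 3 and 4).
- We prove that ratio $1+\epsilon$ needs $\Omega(1/\epsilon)$ passes with $2^{d^{1/4}}$ bits, if $k\ge4d/\epsilon$ and $\epsilon\ge1/\log_2d$ (Theorem 5).

The lower bounds use integer entries of polynomial length, and they hold even for estimating OPT. For integer inputs, the results also cover the classical determinant objectives without the term $I$ (Remark 1). Table 1 compares the bounds.

**Table 1.** Streaming determinant maximization, with ratios as in (3) and $\Delta=\max_e\|v_e\|^2$.

| Reference | Passes | Ratio | Memory and scope |
|---|---|---|---|
| Merging core-sets [9] | 1 | $k^{O(1/\gamma)}$ | $n^\gamma\,\mathrm{poly}(k)$ vectors; $k\le d$ |
| Online local search [10] | 1 | $k^{O(1)}$ | depends on conditioning; $k\le d$ |
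| John ellipsoid [14] | $O(\epsilon^{-1}\log n)$ | $1+\epsilon$ | fractional designs, no capacities |
| StrDet | $r$ | $O(\log^{(r-1)}m)$ | $O(k\log(2k(1+\Delta)))$ vectors |
| StrDet | $\log^*d+O(1/\epsilon)$ | $1+\epsilon$ | $\mathrm{poly}(1/\epsilon)$ times more; $k\ge4d/\epsilon$ |
| Our lower bound | $r$ | $\Omega(\log^{(r-1)}m)$ | $m^{O(1)}$ bits |

**Organization.** Section 2 discusses earlier work, and Section 3 sets up the problem. Section 4 presents the algorithms. Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Related Work

Soma and Yoshida [4] developed threshold algorithms on the integer lattice, and Badanidiyuru et al. [5] introduced the streaming sieve used in [1]. Feldman et al. [2] proved that the fraction $1/2$ is optimal in one pass with small memory. Hajiaghayi et al. [3] proved that reaching $1-1/\mathrm e-\epsilon$ takes $\Theta(1/\epsilon)$ passes with nearly linear memory and polynomially many queries. These results concern fractions of OPT and do not determine (3).

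For offline determinant maximization with $k\le d$, Nikolov [6] obtained ratio $\mathrm e+o(1)$. We use his relaxation and rounding. Madan et al. [7] and Lau and Zhou [8] analyzed exchange algorithms for $k\ge d$, and our Lemmas 2 and 4 adapt that analysis.

Indyk et al. [9] constructed composable core-sets with ratio $\tilde O(k)$ and proved this nearly optimal for core-sets. Their lower bound does not cover general streaming algorithms. Bhaskara et al. [10] obtained ratio $k^{O(1)}$ by online local search with a stash of replaced vectors. Mahabadi et al. [11] ruled out a certain constant ratio for small-memory one-pass algorithms. Woodruff and Yasuda [13], building on the online leverage scores of Cohen et al. [12], gave one-pass geometric summaries whose quality depends on the conditioning or the entry length. They later computed John ellipsoids in logarithmically many passes [14].

We borrow several further ideas. Our first pass combines the stash of [10], an oversized local search as in [15], and spectral domination as in [9]. Later passes threshold leverage scores as in [12,13] and mix two Lagrangian solutions as in [16]. Our lower bounds hide useful elements among decoys [2,9], nest such instances [3,17], and apply round elimination [18]. Theorem 3 also uses the polynomial designs of [19]. To our knowledge, the iterated-logarithm tradeoff is new, both as an upper and as a lower bound.

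## 3. Preliminaries

### 3.1. Notation

We write $n=|E|$, $[p]=\{1,\dots,p\}$ and $t^+=\max\{t,0\}$. The sum of the entries of a nonnegative vector $z$ is $|z|$. Put $\log^{(0)}m=m$ and $\log^{(j+1)}m=\max\{1,\ln\log^{(j)}m\}$. The least $j$ with $\log^{(j)}m=1$ is $\log^*m$.

For a symmetric matrix $M$, let $\sigma_m(M)$ be the sum of its principal $m\times m$ minors. Put $\Phi(M)=\sigma_m(M)^{1/m}$ when this sum is nonnegative. If $M\succeq0$ and $\sigma_m(M)>0$, define the *leverage*

$$\ell_M(W)=\frac{d}{dt}\ln\sigma_m(M+tW)\Big|_{t=0},$$

which is linear in $W$.

### 3.2. Definition

**Definition 1 (Determinant maximization on the integer lattice).** Given vectors $v_e\in\mathbb R^d$, capacities $\mathbf B\in\mathbb Z_+^E$ and a budget $k\ge1$, maximize (2) over integer vectors with $\mathbf 0\le\mathbf x\le\mathbf B$ and $|\mathbf x|\le k$.

The pairs $(v_e,\mathbf B(e))$ arrive in the same adversarial order in every pass. An algorithm holds the vectors that it returns, so it can evaluate its solution. A randomized algorithm must succeed with probability at least $2/3$.

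**Relaxation.** View each element as $\min\{\mathbf B(e),k\}$ *copies*, and add $2k$ *dummy* copies with vector zero. Define a matrix $M_0$, and a matrix $W_c$ for each copy $c$, as follows.

- If $k>d$, let $M_0=I$ and $W_c=v_cv_c^\top$.
- If $k\le d$, let $M_0=0$ and $W_c=w_cw_c^\top$, where $w_c=(v_c,\chi_c)$ has one extra coordinate per copy. Only inner products of these vectors are ever needed.

Put $M_z=M_0+\sum_cz_cW_c$, identifying sets with their indicator vectors. In both cases, $\sigma_m(M_Z)=\mathrm e^{f(Z)}$ for every set $Z$ of $k$ copies. For $k\le d$, this follows from $\det(I+V^\top V)=\det(I+VV^\top)$.

Call $z$ *feasible* if $0\le z_c\le1$ for all $c$ and $|z|\le k$. Let $o$ be a feasible maximizer of $\Phi(M_z)$, with value $\Phi^*$. Padding with dummies shows that $\Phi^*\ge\mathrm e^{\mathrm{OPT}/m}$.

We use Gårding's theorem [20] in the following form. Among symmetric matrices, the connected component $\Gamma$ of $\{\sigma_m>0\}$ that contains $I$ is a convex cone, and $\Phi$ is concave on its closure $\overline\Gamma$. The paths $M+tI$ show that every $M\succeq0$ lies in $\overline\Gamma$, and lies in $\Gamma$ if $\sigma_m(M)>0$.

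**Lemma 1.** *Let $M,M',W\succeq0$, with $\sigma_m(M),\sigma_m(M')>0$.*

*(a) $\ell_M(M)=m$ and $\ell_M(W)\ge m\Phi(W)/\Phi(M)\ge0$.*

*(b) If $\operatorname{rank}W\le1$, then $\sigma_m(M+tW)=\sigma_m(M)(1+t\ell_M(W))$ for all real $t$.*

*(c) If $\operatorname{rank}W\le1$, then $\ell_{M'}(W)\le\ell_M(W)\,\ell_{M'}(M)$.*

*(d) If $M'\succeq M$, then $\ell_{M'}(W)\le\ell_M(W)$.*

**Proof.** Part (a) consists of Euler's identity and the tangent inequality for the concave, homogeneous function $\Phi$. It holds for every $W\in\overline\Gamma$. Part (b) holds because each minor is affine in $t$.

Let $\operatorname{rank}W\le1$ and $\lambda>\ell_M(W)$. By (b), $\sigma_m$ is positive on the segment from $M$ to $M-W/\lambda$. Hence $\lambda M-W\in\Gamma$, and (a) gives $\ell_{M'}(\lambda M-W)\ge0$. Letting $\lambda\downarrow\ell_M(W)$ proves (c).

If $M'\succeq M$, then $\lambda M'-W\in\overline\Gamma$ as well. So (b) gives $1-\ell_{M'}(W)/\lambda\ge0$. This proves (d) for rank one, and linearity gives the general case. □

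## 4. Proposed Algorithm

The first pass finds a fractional solution of ratio $O(m)$. Each later pass improves the ratio from $R$ to about $1+\ln R$. Rounding then takes place in memory.

### 4.1. One-Pass Algorithm with Ratio $O(m)$

**Algorithm description.** Let $Z$ be a set of $K$ copies, where $k\le K\le2k$ and $K>m$, and let $0<\gamma\le1$. To *offer* a copy $c\notin Z$, find a member $i\in Z$ of least leverage $\ell_{M_Z}(W_i)$. Replace $i$ by $c$ if this multiplies $\sigma_m(M_Z)$ by at least $1+\gamma m/k$. Otherwise, reject $c$.

> **Algorithm 1: FirstStone**
> 1. Let $Z$ and the stash $X$ both consist of the $2k$ dummies. Set $\gamma=1$.
> 2. Offer each arriving copy to $Z$. Add every accepted copy to $X$.
> 3. After the pass, offer members of $X\setminus Z$ until the current $Z$ rejects all of them.
> 4. Return $z=\frac12\mathbf 1_Z$.

**Theoretical analysis.**

**Lemma 2.** *Let $\lambda=\min_{i\in Z}\ell_{M_Z}(W_i)$. Then $\lambda\le m/K$, and a rejected copy satisfies*

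$$\ell_{M_Z}(W_c)\le\frac{\lambda+\gamma m/k}{1-m/K}. \tag{4}$$

*Any sequence of offers has $O(\gamma^{-1}k\log(2+k\Delta))$ acceptances.*

**Proof.** The leverages of the members sum to at most $m$, so $\lambda\le m/K$. By Lemma 1(b,d), the replacement multiplies $\sigma_m$ by at least $(1+\ell_{M_Z}(W_c))(1-\lambda)$. This gives (4).

Since $\sigma_m(M)\le(\operatorname{tr}M)^m/m!$ for $M\succeq0$, we always have $1\le\Phi(M_Z)=O(1+k\Delta)$. Each acceptance raises $\ln\Phi(M_Z)$ by at least $\gamma/(2k)$. □

**Theorem 1.** *FirstStone makes one pass, stores $O(k\log(2+k\Delta))$ copies, and returns a feasible $z$ with $\Phi(M_z)\ge\Phi^*/(44m)$.*

**Proof.** Lemma 2 bounds the memory. It also shows that a copy has leverage at most $3m/k$ at the moment it is rejected.

Let $Z$ be the final set, and write $\ell=\ell_{M_Z}$. Every $u\in X\setminus Z$ has $\ell(W_u)\le3m/k$. A copy $c\notin X$ was rejected by some set $Y\subseteq X$ of size $2k$. For this set,

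$$\ell(M_Y)\le\ell(M_Z)+\sum_{u\in Y\setminus Z}\ell(W_u)\le7m.$$

Lemma 1(c) now gives $\ell(W_c)\le21m^2/k$. Thus every copy outside $Z$ satisfies this bound, and $\ell(M_o)\le m+21m^2$. By Lemma 1(a),

$$\Phi^*\le22m\,\Phi(M_Z)\le44m\,\Phi(M_z).\qquad\square$$

### 4.2. One Pass from Ratio $R$ to Ratio about $1+\ln R$

**Algorithm description.** Suppose that $\Phi(M_z)\ge\mathrm e^{-s}\Phi^*$. We add mass at most $sk$ to $z$ and then divide by $1+s$. The correct leverage threshold is unknown, so several thresholds run in parallel. Here $0<\delta\le1/2$, and $s$ is a positive multiple of $\delta$.

> **Algorithm 2: Refine$(z,s,\delta)$**
> 1. Let $\tau_j=(m/k)(1+\delta)^{-j}$ for $0\le j\le J$, where $J$ is least with $\tau_J\le\delta m/k$.
> 2. For each $j$ in parallel, start with $y^j=0$ and $M=M_z+sM_0$. For each copy $c$, including the dummies, do the following. While $y^j_c<s$ and $\ell_{M+\delta W_c}(W_c)\ge\tau_j$, add $\delta$ to $y_c^j$ and $\delta W_c$ to $M$.
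> 3. Find the least $j$ with $|y^j|>sk$.
>    - If there is none, let $y=y^J$.
>    - If $j=0$, let $y$ be the first $sk$ units of mass added to $y^0$.
>    - Otherwise, let $y$ be the convex combination of $y^{j-1}$ and $y^j$ with $|y|=sk$.
> 4. Return $z'=(z+y)/(1+s)$.

**Theoretical analysis.**

**Lemma 3.** *If $z$ is feasible and $\Phi(M_z)\ge\mathrm e^{-s}\Phi^*$, then $z'$ is feasible and*

$$\Phi(M_{z'})\ge\frac{\mathrm e^{-3\delta}}{1+s}\,\Phi^*.$$

*The pass stores $k(1+s)\,\mathrm{poly}(1/\delta)$ additional copies.*

**Proof.** Feasibility follows from $y_c\le s$ and $|y|\le sk$. For any $y\ge0$, put

$$N_y=M_z+sM_0+\sum_cy_cW_c,\qquad u(y)=\ln\frac{\Phi(N_y)}{\Phi^*}.$$

The function $u$ is concave, and $M_{z'}=N_y/(1+s)$. It therefore suffices to show that $u(y)\ge-3\delta$ for the selected $y$.

Fix a run $j$, and write $\tau=\tau_j$, $u=u(y^j)$ and $\ell=\ell_{N_{y^j}}$. Let

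$$G=\ln\sigma_m(N_{y^j})-\ln\sigma_m(M_z)$$

be its gain. The hypothesis gives $G\le m(u+s)$.

Leverages only decrease during the run. So mass on a copy $c$ is added at a rate of gain of at least $\max\{\tau,\ell(W_c)\}$, and adding $sM_0$ gains at least $s\ell(M_0)$. Hence

$$G\ge s\ell(M_0)+\tau|y^j|+s\sum_{c:\,y^j_c=s}(\ell(W_c)-\tau)^+. \tag{5}$$

Suppose that $y^j_c<s$, and let $a$ be the leverage of $W_c$ when its loop ended. By Lemma 1(b), the failed test says that $a/(1+\delta a)<\tau$. Since $\tau\le1$, we get $\ell(W_c)\le a\le(1+2\delta)\tau$. Consequently,

$$\ell(M_o)\le\ell(M_0)+(1+2\delta)\tau k+\sum_{c:\,y^j_c=s}(\ell(W_c)-\tau)^+. \tag{6}$$

Lemma 1(a) gives $\ell(M_o)\ge m\mathrm e^{-u}\ge m(1-u)$. With (5) and (6), this yields

$$sm(1-u)\le m(u+s)-\tau|y^j|+(1+2\delta)s\tau k.$$

As $\tau k\le m$, we obtain

$$m(1+s)\,u(y^j)\ge\tau_j(|y^j|-sk)-2\delta sm. \tag{7}$$

**Case 1: no run exceeds $sk$.** For $j=J$, the right side of (7) is at least $-3\delta sm$.

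**Case 2: run 0 exceeds $sk$.** Its first $sk$ units gain at least $\tau_0sk=sm$, so $u(y)\ge0$.

**Case 3: $y=\theta y^j+(1-\theta)y^{j-1}$.** We have $\theta(|y^j|-sk)=(1-\theta)(sk-|y^{j-1}|)\le sk$. Averaging (7) and using concavity gives

$$m(1+s)u(y)\ge-(\tau_{j-1}-\tau_j)sk-2\delta sm\ge-3\delta sm.$$

In every case, $u(y)\ge-3\delta$.

For the memory bound, put $t=|y^j|/k$. The vector $(z+y^j)/(1+s+t)$ is feasible, so $u(y^j)\le\ln(1+s+t)$. Since $\tau_j\ge\delta m/(2k)$, inequality (5) gives

$$\delta t/2\le s+\ln(1+s+t)\le2s+\sqrt t.$$

Thus $t=O(s/\delta+1/\delta^2)$. Each of the $\mathrm{poly}(1/\delta)$ runs stores at most $tk/\delta$ copies. □

### 4.3. Multi-Pass Algorithm: StrDet

**Algorithm description.** The main algorithm iterates Refine and rounds the result.

> **Algorithm 3: StrDet$(r,\epsilon)$**
> 1. Set $\gamma=\epsilon/8$ and $\delta=1/\lceil48/\gamma^2\rceil$.
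> 2. Let $z$ be the output of FirstStone, and let $s=\delta\lceil\ln(44m)/\delta\rceil$.
> 3. While $s>\gamma$ and fewer than $r$ passes have been made, set $z\leftarrow\text{Refine}(z,s,\delta)$ and $s\leftarrow\delta\lceil\ln(1+s)/\delta\rceil+3\delta$.
> 4. Round $z$ by Lemma 4, and discard the dummies.

**Theoretical analysis.**

**Lemma 4.** *From a feasible $z$ with $\Phi(M_z)>0$, and without another pass, one can deterministically find a set $Z$ of $k$ copies with $\Phi(M_Z)\ge\Phi(M_z)/C$. Here*

$$C=\begin{cases}\mathrm e,&k\le d,\\4\mathrm e(1+\gamma),&d<k<2d,\\(1+\gamma)k/(k-d),&k\ge2d.\end{cases}$$

**Proof.** For $k\le d$, sample $k$ copies independently from $z/|z|$. By the Cauchy–Binet formula, the expected value of $\sigma_k$ is $k!\,\sigma_k(M_z)/|z|^k\ge\mathrm e^{-k}\sigma_k(M_z)$. A sample with a repeated copy has value zero. The method of conditional expectations attains at least the mean in polynomial time [6].

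For $k>d$, let $K=k$ if $k\ge2d$, and $K=2k$ otherwise. Start with $K$ dummies, and offer copies in the support of $z$ until all those outside $Z$ are rejected. Write $\ell=\ell_{M_Z}$. Since $\sum_{c\notin Z}z_c\le\sum_{i\in Z}(1-z_i)$, inequality (4) gives

$$\Big(1-\frac mK\Big)\ell(M_z)\le\ell(M_0)+\sum_{i\in Z}\big(z_i\ell(W_i)+(1-z_i)\lambda\big)+\gamma m\le(1+\gamma)m.$$

By Lemma 1(a), $\Phi(M_z)\le(1+\gamma)\Phi(M_Z)/(1-m/K)$. This settles the case $K=k$.

If $K=2k$, repeatedly delete a member of least leverage until $k$ remain. A deletion from a set of size $t$ retains a fraction at least $1-m/t$ of $\sigma_m$. The product of these fractions is $\binom km/\binom{2k}m\ge(2\mathrm e)^{-m}$. □

**Theorem 2.** *For $r\ge1$ and $0<\epsilon\le1$, StrDet is deterministic, makes at most $r$ passes, and stores $k\log(2k(1+\Delta))\,\mathrm{poly}(1/\epsilon)$ vectors. Its ratio is $O(\log^{(r-1)}m)$, with an absolute constant. With $\log^*m+O(1/\epsilon)$ passes, the ratio is at most $\mathrm e+\epsilon$ if $k\le d$, and at most $1+\epsilon$ if $k\ge4d/\epsilon$.*

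*For integer entries of $b$ bits, the memory in bits and the time per element are polynomial in $k,d,b,1/\epsilon$ and $\log n$.*

**Proof.** Theorem 1 and Lemma 3 maintain the invariant $\Phi(M_z)\ge\mathrm e^{-s}\Phi^*$. Let $s_j$ be the value of $s$ after pass $j$. Then

$$\mathrm e^{s_1}\le45m,\qquad s_{j+1}\le\ln(1+s_j)+4\delta.$$

If $\mathrm e^{s_j}\le45L$ with $L\ge1$, then $\mathrm e^{s_{j+1}}\le1.1(1+\ln45+\ln L)\le45\max\{1,\ln L\}$. By induction, $\mathrm e^{s_j}\le45\log^{(j-1)}m$. Rounding loses only a constant factor.

After $1+\log^*m$ passes, $s\le\ln45$. While $s\ge1$, each pass lowers $s$ by at least $1/4$. For $\gamma<s\le1$, we have $\ln(1+s)\le s-s^2/4$ and $4\delta\le s^2/12$. The next value is then at most $s-s^2/6$, so $1/s$ grows by at least $1/6$. Hence $s\le\gamma$ after $O(1/\epsilon)$ further passes. Lemma 4 gives the two final ratios

$$\mathrm e^{1+\gamma}\le\mathrm e+\epsilon,\qquad\frac{\mathrm e^\gamma(1+\gamma)}{1-\epsilon/4}\le1+\epsilon.$$

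The bound on stored vectors follows from Theorem 1, Lemma 3 and $\sum_j(1+s_j)=O(\log(2m)+1/\epsilon)$. Each pass multiplies a common denominator of the weights by at most $\mathrm{poly}(k/\epsilon)$. For integer inputs, all tests therefore use characteristic polynomials of rational matrices of polynomial size and bit length. □

**Remark 1.** The classical objective is $g(\mathbf x)=\sigma_m(\sum_e\mathbf x(e)v_ev_e^\top)$. It is a squared volume for $k\le d$ and a determinant for $k\ge d$. Suppose that the vectors are integral and a bound on $\Delta$ is known. Multiply them by an integer $\kappa$ with $\kappa^2\ge(1+k\Delta)^mR^m/\epsilon$. The scaled objective satisfies

$$g(\mathbf x)\le\kappa^{-2m}\mathrm e^{f(\mathbf x)}\le g(\mathbf x)+\epsilon R^{-m}.$$

Since $g$ is integral, ratio $R$ for $f$ gives $g(\mathbf x)\ge(1-\epsilon)R^{-m}\max g$, and the memory stays polynomial. The lower bounds below also hold for $g$, because their estimates in the planted case do not use the term $I$.

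## 5. Lower Bounds

An algorithm *estimates with ratio $R$* if it returns a number in $[\mathrm{OPT}-m\ln R,\mathrm{OPT}]$. It suffices to treat $k\ge d=m$, since for $k<d$ we can work in $\mathbb R^k$ and append zero coordinates. We take $\mathbf B(e)=k$. Listing each vector $k$ times gives the same bounds for unit capacities.

For every matrix $D\succ0$, the arithmetic–geometric mean inequality gives

$$\mathrm e^{\mathrm{OPT}/d}\le\frac{\operatorname{tr}D+k\max_ev_e^\top Dv_e}{d}\,(\det D)^{-1/d}. \tag{8}$$

### 5.1. Hiding a Planted Solution

Let $\Omega$ be a finite probability space with partitions

$$\mathcal G^1_1,\dots,\mathcal G^1_p,\ \mathcal G^2_1,\dots,\mathcal G^2_p,\ \dots,\ \mathcal G^r_p,$$

each refining the previous one. Informally, $\mathcal G^j_i$ is what an algorithm may know at position $i$ of pass $j$. For each position $i\in[p]$, fix a rule that turns a point of $\Omega$ into a list of vectors.

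Draw $\omega\in\Omega$. For each position $i$, take a complete $N$-ary tree of depth $r$ with an independent, uniformly random *special* path from the root to a leaf. Mark each node of depth $j-1<r$ with a cell of $\mathcal G_i^j$, and each leaf with a point of $\Omega$, as follows.

- Internal nodes of the special path receive the cell containing $\omega$.
- In the *planted* case, the special leaf receives $\omega$.
- Every other node independently draws a point conditioned on its parent's cell. It receives the cell of that point, or the point itself if it is a leaf.

In the *null* case, the special leaf also follows the last rule. The stream lists the vectors of all leaves, tree by tree and from left to right.

In the null case, fix $\omega$ and the special paths. The point at any given leaf of tree $i$ is then distributed as a sample from the $\mathcal G_i^j$-cell of $\omega$. Here $j$ is the step at which that leaf departs from the special path, and $j=r$ for the special leaf.

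**Lemma 5.** *The acceptance probabilities of an $r$-pass algorithm with $S$ bits differ by at most $2rp\sqrt{S/N}$ between the planted and null cases.*

**Proof.** We prove the bound for blackboard protocols. Player $i$ sees marked tree $i$, but not which path is special. In each of $r$ rounds, players $1,\dots,p$ in turn write $S$ bits, and the final board determines the answer. A streaming algorithm yields such a protocol by writing its memory. By fixing its coins, we may assume that the protocol is deterministic.

Let $\theta_i$ be the root mark of tree $i$, let $J_i$ index its special child, and let $T_i$ be the marked subtree at that child. Put $Y=(\theta_i,J_i,T_i)_{i\le p}$. The successive cells of $\omega$ follow the same Markov chain as the marks on an ordinary path. So in both cases, given $\theta_i$, the tree $T_i$ has the law $\nu_i$ of an ordinary child's subtree, and $J_i$ is uniform and independent of it. Given $Y$, all other child subtrees are independent, with the respective laws $\nu_i$.

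Define a *fake* first round. Player $i$ computes its message from the earlier fake messages and a fresh tree, which has root mark $\theta_i$ and $N$ independent subtrees drawn from $\nu_i$.

Fix $\theta_i$ and the earlier messages. The mutual informations between the fake message and the $N$ subtrees sum to at most $S$ bits. Now condition a uniformly chosen subtree on a value drawn from $\nu_i$. By Pinsker's and Jensen's inequalities, this changes the law of the message by at most $\sqrt{S/N}$ in expected total variation. The conditioned law is exactly that of the real message, given $Y$ and the earlier messages.

The earlier fake messages depend on $Y$ only through $\theta_1,\dots,\theta_{i-1}$, which $\theta_i$ determines. They therefore leave the conditional law of $(J_i,T_i)$ unchanged. Couple the real and fake rounds message by message. In each case, the joint law of $Y$ and the board changes by at most $p\sqrt{S/N}$. The fake board has the same law in both cases, which proves the lemma for $r=1$.

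Let $r>1$. Given $Y$ and a real first-round board, the remaining inputs of different players are independent, because each message restricts only its writer's input. The conditional law for player $i$ depends only on the board and $(\theta_i,J_i,T_i)$.

This gives a protocol for the inputs $(T_i)$. Make $\theta_p$ public, and publicly draw the indices $J_i$ and a fake board. Each player privately samples its remaining input from the conditional law above, or arbitrarily if that law is undefined. The players then run rounds $2,\dots,r$. In each case, the acceptance probability changes by at most $p\sqrt{S/N}$.

The law of $\theta_p$ is the same in both cases. For each of its values, $(T_i)$ is the depth-$(r-1)$ construction on that cell. Induction finishes the proof. □

We apply the lemma with $N=101r^2p^2S$, which makes the difference less than $1/5$. Suppose that, for fixed numbers $\Lambda$ and $G$, the null case has $\mathrm{OPT}\le\Lambda$ and the planted case has $\mathrm{OPT}\ge\Lambda+d\ln G$, each with probability at least $0.9$. We call $G$ a *gap*. Estimating with a ratio below $G$ would give a difference of at least $0.6-0.4=1/5$, so it is impossible.

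### 5.2. One Pass

**Theorem 3.** *Fix an integer $\alpha\ge1$, and let $m$ be sufficiently large. A one-pass algorithm with $m^\alpha$ bits cannot estimate with ratio below $m/(90(4\alpha+12)^2)$. This holds for integer entries of $O(m\log m)$ bits.*

**Proof.** Put $a=4\alpha+12$. For each $h\in[d]$, define a code $\Omega_h\subseteq\{0,1\}^h$. If $h<\sqrt d$, it consists of one unit vector. Otherwise, let $\mathbb F$ be the largest field of characteristic two with $|\mathbb F|^2\le h$. The code consists of the indicator vectors of the graphs of polynomials of degree at most $a$ over $\mathbb F$, padded with zeros. It has at least $(d^{1/4}/2)^{a+1}$ words, all of the same weight. Distinct words satisfy

$$\langle c,c'\rangle/|c|\le2a/\sqrt h. \tag{9}$$

For $c\in\Omega_h$, define $U(c):\mathbb R^{h-1}\to\mathbb R^h$ as follows. It inserts, at the first nonzero coordinate of $c$, the value that makes the result orthogonal to $c$. This is an integer matrix whose columns have $\ell_1$-norm at most 2, and $|\det[c,U(c)]|=|c|$. Every $y\in\mathbb R^h$ can be written as

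$$y=\beta c+U(c)y',\qquad\beta=\frac{\langle c,y\rangle}{|c|},\quad|\beta|\le\|y\|_\infty,\quad\|y'\|_\infty\le2\|y\|_\infty. \tag{10}$$

Let $\Omega=\prod_h\Omega_h$ be uniform, with positions in the order $h=d,\dots,1$. The partition at position $h$ reveals $\omega_d,\dots,\omega_{h+1}$. At that position, a point $\omega$ produces the single vector

$$v_h(\omega)=d(4d)^{d-h}\,U(\omega_d)\cdots U(\omega_{h+1})\,\omega_h.$$

Its entries have $O(d\log d)$ bits. Let $V$ have the planted vectors as columns. The determinant formula for $[c,U(c)]$ shows that $|\det V|$ is nonzero and independent of $\omega$. Taking $\lfloor k/d\rfloor$ copies of each column gives, in the planted case,

$$\mathrm e^{\mathrm{OPT}/d}\ge\frac{k+1}{2d}|\det V|^{2/d}. \tag{11}$$

In the null case, a leaf at position $h$ uses a uniform word $c'$, independent of $\omega$, in place of $\omega_h$. There are $dN=101d^{\alpha+3}$ leaves. So with probability $1-o(1)$, we have $c'\ne\omega_h$ at every leaf with $h\ge\sqrt d$.

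Expand a leaf's vector in the columns of $V$ by iterating (10). The coefficient of $v_h$ is bounded by (9) if $h\ge\sqrt d$, and by 1 otherwise. The coefficient of $v_{h-j}$ has absolute value at most $(2d)^{-j}$, and all remaining coefficients vanish.

Put $w_h=h/(4a^2)$ for $h\ge\sqrt d$, and $w_h=1$ otherwise. Let $D=V^{-\top}\operatorname{diag}(w)V^{-1}$. Every leaf vector then satisfies

$$v^\top Dv\le1+d\sum_{j\ge1}(2d)^{-2j}\le2.$$

Expanding the unit vectors in the same way gives $D_{tt}\le2/d$, so $\operatorname{tr}D\le2$. By (8),

$$\mathrm e^{\mathrm{OPT}/d}\le\frac{2(k+1)}{d}|\det V|^{2/d}\Big(\prod_hw_h\Big)^{-1/d}.$$

Finally, $\prod_hw_h\ge d!\,(4a^2)^{-d}d^{-\sqrt d}\ge(d/(8\mathrm ea^2))^d$ for large $d$. Comparison with (11) gives a gap of at least $d/(90a^2)$. □

### 5.3. Several Passes

The next lemma reduces both multi-pass bounds to a calculation for a single coordinate.

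**Lemma 6.** *Let $d$ be sufficiently large and $k\ge d$. Take $\Omega$ and partitions as in Section 5.1. Let $b_1,\dots,b_p:\Omega\to\{0,1,4,9,\dots\}$ have a positive average $\bar b=\frac1p\sum_ib_i$, and let $Q:\Omega\to(0,\infty)$. Suppose that, for some $H\le d^{1/8}$:*

*(i) $\mathbb E\big[Q\,\mathbb E[b_i\mid\mathcal G_i^j]\big]\le1$ for all $i,j$;*

*(ii) $Q(\omega)b_i(\omega')\le H$ whenever $\omega$ and $\omega'$ share a cell of $\mathcal G^1_i$;*

*(iii) $p$, $r$, $|\ln Q|$ and $|\ln\bar b|$ are at most $H$.*

*Then an $r$-pass algorithm with $2^{d^{1/4}}$ bits cannot estimate with ratio below*

$$\exp\big(\mathbb E\ln(Q\bar b)-3d^{-1/8}\big)\,\frac{\max\{k/\mathrm e,\,k-d\}}{k+1}. \tag{12}$$

*This holds for integer entries of $O(H)$ bits.*

**Proof.** Apply Section 5.1 to the product space $\Omega^d$ with the product partitions. Let $\kappa=\lceil\mathrm e^H\rceil$, and let $(A_{at})$ consist of $d$ columns of the smallest Sylvester–Hadamard matrix of order at least $d$. At position $i$, a point $(\omega'_1,\dots,\omega'_d)$ produces one vector for each row $a$:

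$$\Big(\kappa A_{at}\sqrt{b_i(\omega'_t)}\Big)_{t\le d}.$$

By orthogonality of the columns, the average of $vv^\top$ over these vectors is $\kappa^2\operatorname{diag}(b_i(\omega'_t))$.

Let $(\omega_1,\dots,\omega_d)$ be the hidden point, and put $\xi=d^{-1/8}$. Fix the special paths and a leaf of tree $i$ in the null case. The variables $Q(\omega_t)b_i(\omega'_t)$ are independent, lie in $[0,H]$, and have mean at most 1. By Hoeffding's inequality, their average exceeds $1+\xi$ with probability at most $\mathrm e^{-\sqrt d/2}$.

The same bound applies to a downward deviation by $\xi$ of the average of $\ln Q(\omega_t)$, or of $\ln\bar b(\omega_t)$. There are $pN^r=\exp(O(d^{3/8}))$ leaves. So with probability $1-o(1)$, none of these deviations occurs.

In the null case, take $D=\kappa^{-2}\operatorname{diag}(Q(\omega_t))$. Then $\operatorname{tr}D\le d$, and every vector has $v^\top Dv\le(1+\xi)d$. By (8),

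$$\mathrm e^{\mathrm{OPT}/d}\le(k+1)\kappa^2\exp(2\xi-\mathbb E\ln Q).$$

In the planted case, sample $k$ vectors independently and uniformly from those of the special leaves. Their second moment is $\bar M=\kappa^2\operatorname{diag}(\bar b(\omega_t))$. By the Cauchy–Binet formula,

$$\mathbb E\det\Big(\sum vv^\top\Big)=k(k-1)\cdots(k-d+1)\det\bar M.$$

The falling product is at least $\max\{k/\mathrm e,k-d\}^d$. Hence

$$\mathrm e^{\mathrm{OPT}/d}\ge\max\{k/\mathrm e,k-d\}\,\kappa^2\exp(\mathbb E\ln\bar b-\xi).$$

The quotient of the two bounds is (12). □

**Theorem 4.** *For all sufficiently large $m$ and all $r\ge2$, an $r$-pass algorithm with $2^{m^{1/4}}$ bits cannot estimate with ratio below $\frac1{6000}\log^{(r-1)}m$. This holds for integer entries of $O(m^{1/8})$ bits.*

**Proof.** Write $L_j=\log^{(j)}d$. The claim is trivial unless $L_{r-1}\ge100$. Set

$$q_r=\lfloor L_{r-1}/100\rfloor,\qquad q_j=64^{q_{j+1}}\quad(1\le j<r).$$

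If $q_{j+1}\le L_j/100$, then $q_j\le L_{j-1}^{1/24}\le L_{j-1}/100$. Thus $q_1\le d^{1/24}$.

*Construction.* Let $\Omega=[q_1]\times\dots\times[q_r]$ be uniform. The positions are the points $h\in\Omega$ in decreasing lexicographic order, so $p=|\Omega|\le q_1^2$. The partition $\mathcal G^j_h$ reveals $\omega_1,\dots,\omega_{j-1}$. It also reveals whether $(\omega_1,\dots,\omega_j)$ is lexicographically greater than $(h_1,\dots,h_j)$, and if so, it reveals $\omega_j$. These partitions are nested. The cell of $\mathcal G_h^j$ containing $h$ is

$$C^j_h=\{\omega:\ \omega_1=h_1,\ \dots,\ \omega_{j-1}=h_{j-1},\ \omega_j\le h_j\}.$$

Put $q=\sum_jq_j$ and $A_j=4^{q_{j+1}+\dots+q_r}$, with $A_r=1$. Define

$$b_h(\omega)=4^{q-|h|}\,\mathbf 1[\omega=h],\qquad w(\omega)=\min_j\frac{\omega_j}{A_j},\qquad Q(\omega)=\tfrac34\,p\,w(\omega)\,4^{|\omega|-q}.$$

*Hypotheses of Lemma 6.* On $C_h^j$, we have $w(\omega)4^{|\omega|-|h|}\le h_j4^{\omega_j-h_j}$, and $\omega_j$ is uniform on $[h_j]$. Therefore

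$$\mathbb E\big[Q\,\mathbb E[b_h\mid\mathcal G^j_h]\big]=\tfrac34\,\mathbb E\big[w(\omega)4^{|\omega|-|h|}\,\big|\,C^j_h\big]\le\tfrac34\sum_{t\ge0}4^{-t}=1.$$

This is (i). The pointwise bound for $j=1$ shows that the products in (ii) are at most $pq_1$. Also $q\le2q_1$, $1/q_1\le w\le q_1$ and $q_1\ge\max\{64,r\}$. So (ii) and (iii) hold with $H=q_1^3\le d^{1/8}$.

*The gap.* We have $Q\bar b=\frac34w$, and

$$w(\omega)\ge\omega_r\prod_{j<r}\min\Big\{1,\frac{\omega_j}{A_jq_r}\Big\}.$$

For every $A>0$, we have $\sum_{t\ge1}(\ln(A/t))^+\le\int_0^A\ln(A/t)\,dt=A$. Moreover, $A_j\le16^{q_{j+1}}$ and $q_r\le2^{q_{j+1}}$ for $j<r$. It follows that

$$\mathbb E\ln w\ge\ln q_r-1-\sum_{j<r}\frac{A_jq_r}{q_j}\ge\ln q_r-1-\sum_{j<r}2^{-q_{j+1}}\ge\ln q_r-2.$$

For large $d$, the quantity (12) is therefore at least $q_r/30\ge L_{r-1}/6000$. □

**Remark 2.** Starting from $q_r=\lfloor L_r/100\rfloor$ gives $q_1\le(\ln d)^{1/24}$. The same proof then gives ratio $\Omega(\log^{(r)}m)$ with entries of $O(\log m)$ bits. So a constant ratio needs $\log^*m-O(1)$ passes even when the entries are short.

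**Theorem 5.** *Let $d$ be sufficiently large, $1\le r\le\frac1{10}\log_2d$ and $k\ge200rd$. An $r$-pass algorithm with $2^{d^{1/4}}$ bits cannot estimate with ratio $1+1/(50r)$. This holds for integer entries of $O(d^{1/8})$ bits.*

**Proof.** Put $K=32r2^r$, $p=K+2^r$ and $\eta=1/(4r)$. Let $\omega=(\zeta,g_1,\dots,g_r)$ be uniform on $[K]\times\{0,1\}^r$. Its *location* is $\zeta+\sum_jg_j2^{r-j}$, and $b_i$ indicates that the location is $i$. Thus $\bar b=1/p$.

The values $\zeta,g_1,\dots,g_{j-1}$ confine the location to an interval of $2^{r-j+1}$ positions. The partition $\mathcal G_i^j$ reveals these values. It also reveals $g_j$ if $i$ lies beyond the first half of that interval. These partitions are nested.

The variable $\mathbb E[b_i\mid\mathcal G^j_i]$ depends only on $i-\zeta$ and $g_1,\dots,g_j$. Its sum over all $i$ is $\frac12+g_j$. Let $Q_0=\prod_j(1+\eta-2\eta g_j)$. For a fixed $i$, averaging over $\zeta$ gives

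$$\mathbb E\big[Q_0\,\mathbb E[b_i\mid\mathcal G^j_i]\big]\le\frac1K\,\mathbb E\big[Q_0(\tfrac12+g_j)\big]=\frac{1-\eta/2}{K}.$$

So $Q=KQ_0/(1-\eta/2)$ satisfies (i). Since $1\le Q\le2K$, conditions (ii) and (iii) hold with $H=2K\le d^{1/8}$. Moreover,

$$\mathbb E\ln(Q\bar b)=\ln\frac Kp+\frac r2\ln(1-\eta^2)-\ln\Big(1-\frac\eta2\Big)\ge-\frac1{32r}-r\eta^2+\frac\eta2=\frac1{32r}.$$

Finally, $\ln\frac{k+1}{k-d}\le\frac1{100r}$ and $d^{-1/8}=o(1/r)$. Hence the logarithm of (12) exceeds $1/(50r)$. □

**Corollary 1.** *Let $k$ and $d$ be bounded by a fixed polynomial in $m$, and allow integer entries of polynomial length. For algorithms whose memory is polynomial in $m$ and $\log n$, and for large $m$:*

1. *The optimal $r$-pass ratio is $\Theta(\log^{(r-1)}m)$. For $r=1$, the constant in the lower bound depends on the memory exponent.*
2. *Any sufficiently large constant ratio takes $\log^*m\pm O(1)$ passes.*
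3. *If $1/\log_2d\le\epsilon\le1$ and $k\ge4d/\epsilon$, ratio $1+\epsilon$ takes $\Theta(\log^*d+1/\epsilon)$ passes.*

**Proof.** Theorem 2 gives the upper bounds. The hard streams have $\log n=O(\log m)$ in Theorem 3, and $\log n=O(m^{3/8})$ in Theorems 4 and 5. So these theorems apply to the stated memory. Theorems 3 and 4 give the first two lower bounds and the term $\log^*d$ in the third. For $\epsilon\le1/50$, Theorem 5 with $r=\lfloor1/(50\epsilon)\rfloor$ gives the term $1/\epsilon$. □

## 6. Conclusions and Future Work

Under the assumptions of Corollary 1, we have determined the tradeoff between passes and D-efficiency up to constant factors. The stepping-stone scheme of [1] has a counterpart for this measure, but its first stage needs about $\log^*m$ passes rather than one.

Three questions remain open. Can the factor $\log\Delta$ be removed from the memory of the first pass? Are $\Omega(1/\epsilon)$ passes still necessary when $\epsilon$ is much smaller than $1/\log d$? What is the corresponding tradeoff under a polymatroid constraint?
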